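\documentclass[11pt]{article}

\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}

\title{Stochastic Variance Reduced Gradient and Its Delay Modified Equation: A Short Proof of the Weak Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Tian and Ding showed that a degenerate stochastic delay modified equation (SDME) approximates the stochastic variance reduced gradient (SVRG) algorithm with weak order 1 in the smooth Wasserstein distance. We prove their theorem with one Taylor estimate and one Gronwall argument, which compare both processes with the gradient flow. The proof needs neither differentiability of the noise covariance nor a lower bound on the epoch length. It covers the inner iterates and gives an explicit constant.
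\end{abstract}

\section{Introduction}

The SVRG algorithm of Johnson and Zhang \cite{JZ} lowers the variance of stochastic gradient descent (SGD) by correcting each sampled gradient with information stored at an earlier iterate. A continuous time model of the algorithm therefore contains a delay.

Li, Tai and E \cite{LTE} developed the theory of stochastic modified equations for SGD. There the distance between an algorithm $z_k$ with step size $\eta$ and a model $Y_t$ is measured by
\begin{equation}\label{e:weak}
|\E g(Y_{k\eta})-\E g(z_k)|
\end{equation}
for smooth test functions $g$. Orvieto and Lucchi \cite{OL} modelled SVRG by a stochastic delay equation. Chen, Lu and Xu \cite{CLX} obtained Wasserstein-1 bounds for the Langevin version of SVRG, whose noise is non-degenerate.

For SVRG itself the noise degenerates, and Zhang, Tian and Ding \cite[Theorem 2.1]{ZTD} showed that \eqref{e:weak} is $O(\eta)$ at the ends of the epochs. Theirs is the only earlier proof that we know of. It estimates the first and second variations of the stochastic flow, deduces gradient and Hessian bounds for an inner and an outer Markov semigroup, and establishes three moment lemmas and a one-step error bound. It then applies the Lindeberg principle twice, within an epoch and across epochs.

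Our proof replaces these steps by a comparison with the gradient flow $x_t$. Let $X_t$ be either of the two processes, and consider the single number
\[
|\E(X_t-x_t)|+\E|X_t-x_t|^2 .
\]
By Taylor's formula it controls $|\E h(X_t)-h(x_t)|$ for every $h$ with two bounded derivatives. Taking $h=\nabla F$, where $F$ is the objective, closes a linear Gronwall inequality and shows that the number is $O(\eta)$. Taking $h=g$ gives the theorem. No process is differentiated in its initial value. The Markov property is not used, so the delay causes no difficulty and the estimate need not be split into epochs.

The ingredients have precedents. For SGD, the gradient flow is known to be a weak approximation of order 1; see Ankirchner and Perko \cite{AP}, and Br\'ehier, Dambrine and En-Nebbazi \cite{BDE}, who work with the Kolmogorov equation of the flow. Bounding the mean square distance to an ordinary differential equation by a martingale estimate and Gronwall's inequality is classical \cite[Section 4.1]{DN}. The closest method is that of Armbruster \cite{Arm}, who closes the equations for the first two moments by Taylor's formula in order to prove mean-field limits of Markov processes. Our contribution is to put SVRG and the SDME into one form, to which a single estimate of this kind applies in spite of the memory and the degeneracy. No result of \cite{ZTD}, or of the works cited in this paragraph, is used in the proof.

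\subsection{Notations}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_{\HS}$ for the operator and Hilbert--Schmidt norms, and $*$ for transposition. For a $\mathcal C^1$ map $h:\R^d\to\R^p$ with Jacobian $\nabla h$, let $[h]\in[0,\infty]$ be the least constant such that
\[
\|\nabla h(x)\|\le[h],\qquad \|\nabla h(x)-\nabla h(y)\|\le[h]\,|x-y|\qquad\text{for all }x,y\in\R^d .
\]
As in \cite{ZTD}, $\G^k$ is the class of functions with bounded continuous derivatives up to order $k$, and $\G^k_1$ is the subclass in which these bounds are at most $1$. A map with components in $\G^2$ has $[h]<\infty$. For $g\in\G_1^2$ we have $[g]\le1$ if the bounds refer to operator norms, and $[g]\le d$ if they refer to the individual partial derivatives.

\section{The Mathematical Framework and Main Results}

\subsection{Stochastic Variance Reduced Gradient Algorithms}

Let $F=\frac1n\sum_{i=1}^nf_i$, where each $f_i:\R^d\to\R$ is $M$-smooth:
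\begin{equation}\label{e:smooth}
|\nabla f_i(x)-\nabla f_i(y)|\le M|x-y|,\qquad x,y\in\R^d .
\end{equation}
Fix a step size $\eta>0$, an integer epoch length $m\ge1$ and a starting point $z_0\in\R^d$. Let $\gamma_1,\gamma_2,\dots$ be independent and uniform on $\{1,\dots,n\}$, and put
\[
q_i(x,y)=\nabla f_i(y)-\nabla f_i(x)-\bigl(\nabla F(y)-\nabla F(x)\bigr).
\]
The SVRG iteration is
\begin{equation}\label{e:svrg}
z_{k+1}=z_k-\eta\nabla F(z_k)+\eta\,q_{\gamma_{k+1}}\bigl(z_k,z_{m\lfloor k/m\rfloor}\bigr),\qquad k\ge0,
\end{equation}
and its outputs are $\tilde z_s=z_{sm}$. The vector $q_{\gamma_1}(x,y)$ has mean zero and covariance
\[
\sigma(x,y)=\frac1n\sum_{i=1}^nq_i(x,y)q_i(x,y)^* .
\]
Centering does not increase a second moment, so \eqref{e:smooth} gives
\begin{equation}\label{e:trace}
\tr\sigma(x,y)=\E|q_{\gamma_1}(x,y)|^2\le M^2|x-y|^2 .
\end{equation}

\subsection{Degenerate Stochastic Delay Modified Equations}

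Let $\tau(t)=m\eta\lfloor t/(m\eta)\rfloor$ be the time at which the current epoch began. The SDME is
\begin{equation}\label{e:sdme}
\mathrm dY_t=-\nabla F(Y_t)\dif t+\bigl(\eta\,\sigma(Y_t,Y_{\tau(t)})\bigr)^{1/2}\dif W_t,\qquad Y_0=z_0,
\end{equation}
where $W$ is a standard Brownian motion in $\R^d$. We set $\tilde Y_s=Y_{sm\eta}$. The delay in \cite{ZTD} is the left-continuous version of $\tau$, which gives the same stochastic integral.

Equation \eqref{e:sdme} has a unique solution, and $\sup_{t\le T}\E|Y_t|^2<\infty$ for every $T$. This is standard when the diffusion coefficient is Lipschitz, as is assumed for this purpose in \cite{ZTD}. Appendix \ref{a:exist} shows that \eqref{e:smooth} already guarantees it.

\subsection{Main Results}

We use the notion of approximation of \cite{ZTD}, in its form that is uniform in the test function.

\begin{definition}\label{d:weak}
The SDME is an \emph{order 1 weak approximation} of SVRG on $[0,T]$ in the smooth Wasserstein distance if, with $N=\lfloor T/(m\eta)\rfloor$,
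\[
\max_{s=0,\dots,N}\ \sup_{g\in\G_1^2}\bigl|\E g(\tilde Y_s)-\E g(\tilde z_s)\bigr|\le C\eta
\]
for a constant $C$ that depends on neither $m$ nor $\eta$.
\end{definition}

\begin{theorem}\label{main}
Assume \eqref{e:smooth}, $F\in\mathcal C^2$ and $L:=[\nabla F]<\infty$. Let $T>0$. There is a constant $C_0$, depending only on $M,L,T$, such that for all $\eta\in(0,1]$, all $m\ge1$ and all $g:\R^d\to\R$ with $[g]<\infty$,
\begin{equation}\label{e:main}
\max_{0\le k\le T/\eta}\bigl|\E g(Y_{k\eta})-\E g(z_k)\bigr|\le C_0\,[g]\,\bigl(1+|\nabla F(z_0)|^2\bigr)\,\eta .
\end{equation}
In particular, the SDME is an order 1 weak approximation of SVRG on $[0,T]$.
\end{theorem}

\begin{remark}
Theorem \ref{main} contains Theorem 2.1 and Remark 2.1 of \cite{ZTD}. The hypotheses there include \eqref{e:smooth} and $\nabla F\in\G^2$, and the latter implies $L<\infty$. (It is printed as $\nabla P\in\G^2$, with the letter that denotes the objective in \cite{CLX}; the appendices of \cite{ZTD} use it as $\nabla F\in\G^2$.) The further hypotheses $\sigma(\cdot,y)\in\G^2$, $\sigma(x,\cdot)\in\G^1$ and $1\le m\eta<T$ are not needed.

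If $z_0$ is random, square integrable and independent of $(\gamma_k)$ and $W$, conditioning on it gives \eqref{e:main} with $\E|\nabla F(z_0)|^2$ on the right.
\end{remark}

\section{The Proof of Theorem \ref{main}}\label{s:proof}

Subsection \ref{s:common} writes the two processes in one form, and Subsection \ref{s:flow} compares that form with the gradient flow. The two elementary lemmas are verified in Appendix \ref{a:lemmas}. The hypotheses of Theorem \ref{main} are in force throughout.

\subsection{A Common Representation}\label{s:common}

Let $(X_t,\pi(t))$ stand for either of the pairs
\begin{equation}\label{e:pairs}
(Y_t,\ t)\qquad\text{or}\qquad\bigl(z_{\lfloor t/\eta\rfloor},\ \eta\lfloor t/\eta\rfloor\bigr).
\end{equation}
In both cases $0\le t-\pi(t)\le\eta$ and $\sup_{t\le T}\E|X_t|^2<\infty$. For SVRG the latter holds because each $z_k$ takes finitely many values.

\begin{lemma}\label{l:common}
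For $t\in[0,T]$ we have $X_t=z_0-\int_0^{\pi(t)}\nabla F(X_r)\dif r+R_t$, where
\begin{equation}\label{e:noise}
\E R_t=0,\qquad \E|R_t|^2\le\eta M^2\int_0^t\E|X_r-X_{\tau(r)}|^2\dif r .
\end{equation}
\end{lemma}

\subsection{Gradient Flow Approximation}\label{s:flow}

Let $x_t$ solve $\dot x_t=-\nabla F(x_t)$ with $x_0=z_0$. Since $\ddot x_t=-\nabla^2F(x_t)\dot x_t$ and $\|\nabla^2F\|\le M$,
\begin{equation}\label{e:speed}
|\dot x_t|\le K:=e^{MT}|\nabla F(z_0)|,\qquad 0\le t\le T .
\end{equation}
We use Taylor's formula in the following form; compare \cite[Lemma 2]{Arm}.

\begin{lemma}\label{l:taylor}
If $h:\R^d\to\R^p$ has $[h]<\infty$, $x\in\R^d$, and $D$ is a square integrable random vector, then
\[
|\E h(x+D)-h(x)|\le[h]\,\bigl(|\E D|+\E|D|^2\bigr).
\]
\end{lemma}

\begin{proposition}\label{p:flow}
For either pair in \eqref{e:pairs}, the deviation $D_t=X_t-x_t$ satisfies
\[
|\E D_t|+\E|D_t|^2\le Ae^{BT}\eta,\qquad 0\le t\le T,
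\]
where $A=K+(3+9M^2T^3)K^2$ and $B=L+(3T+18)M^2$.
\end{proposition}

\begin{proof}
Put $u(t)=\sup_{r\le t}\bigl(|\E D_r|+\E|D_r|^2\bigr)$, a bounded nondecreasing function on $[0,T]$. Since $x_{\pi(t)}=z_0-\int_0^{\pi(t)}\nabla F(x_r)\dif r$, Lemma \ref{l:common} gives
\begin{equation}\label{e:D}
D_t=(x_{\pi(t)}-x_t)-\int_0^{\pi(t)}\bigl(\nabla F(X_r)-\nabla F(x_r)\bigr)\dif r+R_t .
\end{equation}
The first term has norm at most $K\eta$ by \eqref{e:speed}. Take expectations in \eqref{e:D} and apply Lemma \ref{l:taylor} with $h=\nabla F$ under the integral:
\begin{equation}\label{e:mean}
|\E D_t|\le K\eta+L\int_0^tu(r)\dif r .
\end{equation}

For the second moment we use $|a+b+c|^2\le3(|a|^2+|b|^2+|c|^2)$ twice. First, from
$X_r-X_{\tau(r)}=D_r-D_{\tau(r)}+(x_r-x_{\tau(r)})$ and $\tau(r)\le r$,
\[
\E|X_r-X_{\tau(r)}|^2\le6u(r)+3K^2T^2 .
\]
Second, from \eqref{e:D}, the Cauchy--Schwarz inequality, \eqref{e:smooth} and \eqref{e:noise},
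\begin{equation}\label{e:square}
\E|D_t|^2\le3K^2\eta^2+3TM^2\int_0^tu(r)\dif r+3\eta M^2\int_0^t\bigl(6u(r)+3K^2T^2\bigr)\dif r .
\end{equation}

Add \eqref{e:mean} and \eqref{e:square}. Their right-hand sides are nondecreasing in $t$, and $\eta\le1$, so
\[
u(t)\le A\eta+B\int_0^tu(r)\dif r,\qquad 0\le t\le T .
\]
Gronwall's inequality yields $u(T)\le Ae^{BT}\eta$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}
Let $k\eta\le T$. By Lemma \ref{l:taylor} with $h=g$ and Proposition \ref{p:flow}, both $\E g(Y_{k\eta})$ and $\E g(z_k)$ lie within $[g]Ae^{BT}\eta$ of the same number $g(x_{k\eta})$. Hence
\[
|\E g(Y_{k\eta})-\E g(z_k)|\le2[g]Ae^{BT}\eta .
\]
As $K\le1+K^2$, this gives \eqref{e:main} with $C_0=2(4+9M^2T^3)e^{(2M+B)T}$. To obtain the bound in Definition \ref{d:weak}, take $k=sm$ and recall that $[g]\le d$ on $\G_1^2$.
\end{proof}

\section{Examples}

\subsection{A Two-dimensional Optimization Problem}

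The first experiment of \cite{ZTD} takes $f_1(z)=z_{(1)}^2$, $f_2(z)=z_{(2)}^2$ and $f_3(z)=0.2\cos(10z_{(1)})\cos(10z_{(2)})$, with $\eta=0.01$ and $m=6$. Here $m\eta<1$, and $\sigma(\cdot,y)$ grows quadratically, so it is not in $\G^2$. The example thus lies outside the hypotheses of \cite[Theorem 2.1]{ZTD}. Theorem \ref{main} covers it, because the $f_i$ have bounded second and third derivatives.

\subsection{Sharpness of the Order}

Let $n=d=1$, and let $F$ be smooth, compactly supported and equal to $z^2/2$ on $[-1,1]$. Take $z_0=1$, $T=2$ and $\eta=1/m$ with $m\ge2$. Then $\sigma=0$, and
\[
\tilde Y_1=e^{-1},\qquad \tilde z_1=(1-\eta)^{1/\eta}=e^{-1}\bigl(1-\eta/2+O(\eta^2)\bigr).
\]
The test function $g=\sin$ shows that $\eta$ cannot be replaced by $o(\eta)$ in \eqref{e:main}.

\section{Conclusions}

SVRG and the SDME agree to weak order 1 because each agrees with the gradient flow to that order. The estimate uses only two facts about the noise: it is a martingale, and it obeys the trace bound \eqref{e:trace}. It never uses that the two processes have the same covariance function. To see what the SDME gains over the gradient flow, one needs a finer comparison, such as the computation of the leading error coefficient carried out for SGD in \cite{AP}.

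\appendix

\section{Well-posedness of the SDME}\label{a:exist}

This appendix serves only to show that no Lipschitz assumption on $\sigma^{1/2}$ has to be added. The Araki--Yamagami inequality \cite[Theorem 1]{AY} states that
\[
\bigl\|(U^*U)^{1/2}-(V^*V)^{1/2}\bigr\|_{\HS}\le\sqrt2\,\|U-V\|_{\HS}
\]
for square matrices $U,V$ of the same size. Padding with zeros extends it to rectangular matrices. We have $\sigma=U^*U$, where $U(x,y)$ is the $n\times d$ matrix with rows $n^{-1/2}q_i(x,y)^*$. The centering argument that gave \eqref{e:trace} also gives
\[
\|U(x,y)-U(x',y')\|_{\HS}\le M\bigl(|x-x'|+|y-y'|\bigr).
\]
Hence $\sigma^{1/2}$ is Lipschitz on $\R^{2d}$.

By It\^o's theorem \cite[Theorems 5.2.5 and 5.2.9]{KS}, a stochastic differential equation with Lipschitz coefficients, started from a square integrable value independent of the driving noise, has a unique strong solution, whose second moment is bounded on bounded time intervals. On $[sm\eta,(s+1)m\eta]$, equation \eqref{e:sdme} is such an equation for the pair $(Y_t,Y_{sm\eta})$. Induction on $s$ gives existence, uniqueness and $\sup_{t\le T}\E|Y_t|^2<\infty$. Section \ref{s:proof} uses only the finiteness of this supremum.

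\section{Proof of Lemmas in Section \ref{s:proof}}\label{a:lemmas}

\begin{proof}[Proof of Lemma \ref{l:common}]
For the SDME, $R_t=\sqrt\eta\int_0^t\sigma(Y_r,Y_{\tau(r)})^{1/2}\dif W_r$. The integrand is square integrable by \eqref{e:trace}, so $\E R_t=0$. The bound in \eqref{e:noise} is It\^o's isometry combined with \eqref{e:trace}.

For SVRG, note that $X_r=z_k$ and $X_{\tau(r)}=z_{m\lfloor k/m\rfloor}$ when $k\eta\le r<(k+1)\eta$. Summing \eqref{e:svrg} gives the representation with
\[
R_t=\eta\sum_{0\le k<\lfloor t/\eta\rfloor}q_{\gamma_{k+1}}\bigl(z_k,z_{m\lfloor k/m\rfloor}\bigr).
\]
The $k$-th summand has conditional mean zero given $\gamma_1,\dots,\gamma_k$. The summands are therefore centered and orthogonal, and by \eqref{e:trace},
\[
\E|R_t|^2\le\eta^2M^2\sum_{0\le k<\lfloor t/\eta\rfloor}\E\bigl|z_k-z_{m\lfloor k/m\rfloor}\bigr|^2
=\eta M^2\int_0^{\pi(t)}\E|X_r-X_{\tau(r)}|^2\dif r .\qedhere
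\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:taylor}]
Write
\[
h(x+D)-h(x)=\nabla h(x)D+\int_0^1\bigl(\nabla h(x+\theta D)-\nabla h(x)\bigr)D\dif\theta .
\]
Since $x$ is deterministic, the first term has expectation $\nabla h(x)\E D$, of norm at most $[h]\,|\E D|$. The second term has norm at most $\frac12[h]\,|D|^2$.
\end{proof}

\end{document}
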